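# Quadratic Inequalities Between the Moments of a Symmetric Doubly Stochastic Matrix are Undecidable

Claude

*Autonomous unpublished manuscript*

---

## Abstract

Let $A$ be a symmetric doubly stochastic matrix, and let $m_j=\mathbf e_1^TA^j\mathbf e_1$ be its $j$th moment. We ask which inequalities between the moments hold for every such $A$, of every order. We find explicitly all possible triples $(m_1,m_2,m_3)$. We then show that there is a fixed $k$ for which no algorithm decides whether a given quadratic inequality in $m_1,\dots,m_k$, with integer coefficients, always holds. For polynomial inequalities of unrestricted degree, $k=19$ suffices. Both undecidability results remain true when $A$ is also required to be positive semidefinite, in which case linear inequalities are decidable. If negative entries are allowed (i.e. $A$ is symmetric and generalized doubly stochastic), all polynomial inequalities are decidable.

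*Key words* doubly stochastic, generalized doubly stochastic, moments, return probabilities, undecidability.

*MSC* 15B51, 03D35, 44A60, 60J10

---

## 1 Introduction

Write $\mathbf e=(1,\dots,1)^T$ and $\mathbf e_1=(1,0,\dots,0)^T$, and let $\|\cdot\|$ be the Euclidean norm. A real square matrix whose row and column sums all equal 1 is called generalized doubly stochastic, and it is doubly stochastic if in addition it has no negative entry. The moments of a square matrix $A$ are the numbers $m_j=\mathbf e_1^TA^j\mathbf e_1$, so that $m_0=1$. We denote by $\mathcal S$ the set of symmetric doubly stochastic matrices of all orders, and by $\mathcal S_+$ the set of its positive semidefinite members. For $A\in\mathcal S$ we put $L=I-A$. The spectral theorem gives a finitely supported probability measure $\mu$ on $[0,2]$, which we call the measure of $A$, such that
$$\mathbf e_1^T\phi(L)\mathbf e_1=\int\phi(\lambda)\,d\mu(\lambda)$$
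for every polynomial $\phi$. If $\phi$ has rational coefficients and degree at most $k$, this integral is a rational linear combination of $m_0,\dots,m_k$. The unit mass at $\lambda$ is written $\delta_\lambda$, and $J_n$ is the $n\times n$ matrix with all entries $1/n$.

We will study which inequalities between the moments hold throughout $\mathcal S$. The question arises from the problem of approximating a matrix by a doubly stochastic matrix with the same leading moments, which originates in model reduction by the Lanczos process [5]. One moment is treated in [2] and [6]. Glunt, Hayden and Reams [7] solved the problem for two moments after giving up nonnegativity. If nonnegativity is to be kept and more moments matched, one must first know what it imposes on the moments. We consider symmetric matrices, for which the moments are the return probabilities of a symmetric Markov chain. Theorem 3 gives the complete answer for three moments. Our main results, Corollaries 7 and 9, show that no algorithm can decide the validity of polynomial inequalities in 19 moments, or of quadratic inequalities in a larger fixed number of moments.

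The closest earlier work concerns traces. Hatami and Norine [8] reduced Hilbert's tenth problem to inequalities between graph homomorphism densities. Acevedo, Blekherman, Debus and Riener [1] adapted this to polynomial inequalities in the traces of powers of several symmetric matrices, and showed that the problem is decidable for normalized traces. Debus and Schabert [4], who also report an independent manuscript of Jin, recently proved undecidability for the traces of powers of a single matrix. Our use of a penalty term to control a rounding error in Theorem 6 follows the pattern of [8] and [4].

For traces, the integers needed in such a reduction are present from the start as multiplicities of eigenvalues. Our moments do not record multiplicities. Like normalized traces they come from a probability measure, and its weights vary continuously with $A$. We obtain integers from the nonnegativity of the entries instead, through the inequality in Theorem 5. A second difference is that the inequalities in [4] have a degree in the traces which grows with that of the Diophantine equation, whereas Theorem 8 brings the degree in the moments down to two.

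## 2 Linear inequalities, and generalized doubly stochastic matrices

The construction in Theorem 1 is known, and goes back to Perfect and Mirsky [12] and Soules [13]. We give the short proof since it supplies all the matrices needed in Sections 4 and 5.

**Theorem 1** *Let $1=n_0<n_1<\dots<n_s=n$ be integers and let $1\ge\lambda_1\ge\dots\ge\lambda_s\ge0$. Then there is an $n\times n$ matrix $A\in\mathcal S_+$ whose measure is*
$$\mu=\sum_{i=1}^s\Big(\frac1{n_{i-1}}-\frac1{n_i}\Big)\delta_{\lambda_i}+\frac1n\,\delta_0 .$$

**Proof** The matrices $E_i=J_{n_i}\oplus I_{n-n_i}$ are doubly stochastic orthogonal projections with decreasing ranges, $E_0=I$, and $\mathbf e_1^TE_i\mathbf e_1=1/n_i$. Put $\lambda_0=1$ and $\lambda_{s+1}=0$. The convex combination $A=\sum_{i=0}^s(\lambda_i-\lambda_{i+1})E_i$ lies in $\mathcal S_+$, and $L=\sum_{i=1}^s\lambda_i(E_{i-1}-E_i)$ has the stated measure. ■

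We record two decidable problems, for comparison with the main results.

**Corollary 2** *(a) The inequality $\sum_{j=0}^kc_jm_j\ge0$ holds on $\mathcal S_+$ if and only if $\sum_{j=0}^kc_jt^j\ge0$ for $0\le t\le1$.*

*(b) A polynomial inequality $P(m_1,\dots,m_k)\ge 0$ holds for all symmetric generalized doubly stochastic matrices if and only if it holds whenever $m_j=\sum_{i=0}^k\omega_it_i^j$, with $t_i\in\mathbb R$, $\omega_i\ge0$ and $\sum_i\omega_i=1$.*

*For integer coefficients, both conditions are decidable.*

**Proof** Sufficiency follows from the spectral theorem, together with Carathéodory's theorem in (b). For necessity in (a), take $s=1$ and $\lambda_1=1-t$ in Theorem 1 and let $n\to\infty$.

For necessity in (b), let $n\ge k+2$. The projection of $\mathbf e_1$ on $\mathbf e^\perp$ has squared norm $1-1/n$, so there are orthonormal $\mathbf v_0,\dots,\mathbf v_k\in\mathbf e^\perp$ with $(\mathbf v_i^T\mathbf e_1)^2=(1-1/n)\omega_i$. The generalized doubly stochastic matrix $J_n+\sum_it_i\mathbf v_i\mathbf v_i^T$ has moments $1/n+(1-1/n)\sum_i\omega_it_i^j$, and again we let $n\to\infty$. Decidability follows from Tarski's theorem [15]. ■

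## 3 The first three moments

If $A\in\mathcal S$ has $m_1=1$, then all its moments equal 1. The next theorem gives the remaining triples. The minimization of a sum of cubes in its proof is classical, see [16] and [1].

**Theorem 3** *Let $m_1,m_2,m_3\in\mathbb R$ with $m_1\ne1$, and put $s=1-m_1$, $f=m_2-m_1^2$ and $g=m_3-2m_1m_2+m_1^3$. Then $m_1,m_2,m_3$ are the first three moments of a matrix in $\mathcal S$ if and only if*
$$0<s\le1,\qquad 0<f\le s^2,\qquad 0\le g\le f-Nt^3-v^3,$$
*where*
$$N=\Big\lfloor \frac{s^2}f\Big\rfloor,\qquad t=\frac{s+\sqrt{((N+1)f-s^2)/N}}{N+1},\qquad v=s-Nt .$$
*In that case the matrix can be given any order $n\ge2N+3$.*

**Proof** Let $A=\begin{bmatrix}m_1&\mathbf x^T\\ \mathbf x&B\end{bmatrix}\in\mathcal S$ have these moments. Then $s=\sum x_i$, $f=\sum x_i^2$ and $g=\mathbf x^TB\mathbf x$. This gives the first two conditions, and
$$0\le g\le\tfrac12\sum_{i,j}b_{ij}(x_i^2+x_j^2)=\sum_i(1-x_i)x_i^2=f-\sum_ix_i^3 .$$

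Among nonnegative vectors with the same length, sum and sum of squares as $\mathbf x$, take one with the least sum of cubes. It has no three coordinates $a>b\ge c>0$. Otherwise, for small $\epsilon>0$, the cubic $(\lambda-a)(\lambda-b)(\lambda-c)+\epsilon$ would have three positive roots with the same sum and sum of squares as $a,b,c$, and with sum of cubes smaller by $3\epsilon$. So, apart from zeros, the minimizer consists of some number $N\ge 1$ of coordinates equal to some $t$, and one equal to some $v$ with $0\le v<t$. For such a vector
$$s^2-Nf=v(2Nt+v-Nv)\ge0,\qquad (N+1)f-s^2=N(t-v)^2>0. \tag{1}$$
Hence $N,t,v$ have the stated values, which proves necessity.

Conversely, suppose the conditions hold. Then $v\ge0$ because $Nf\le s^2$, and $\mathbf x=(t,\dots,t,v)^T\in\mathbb R^{N+1}$ has sum $s$ and sum of squares $f$. Let $Y=I-\operatorname{diag}(\mathbf x)$ and $0\le\theta\le1$. The matrix
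$$\begin{bmatrix}m_1&\mathbf x^T&\mathbf 0^T\\ \mathbf x&\theta Y&(1-\theta)Y\\ \mathbf 0&(1-\theta)Y&I-(1-\theta)Y\end{bmatrix}\oplus I_{n-2N-3}$$
lies in $\mathcal S$ and has the required $s$ and $f$. Its value of $g$ is $\theta(f-Nt^3-v^3)$, which covers the stated range. ■

In particular, let $T$ be a real matrix whose moments satisfy these conditions and whose order is at least $2N+3$. By compactness, there is a closest symmetric doubly stochastic matrix to $T$ with the same first three moments.

**Corollary 4** *The set of triples $(m_1,m_2,m_3)$ arising from $\mathcal S$ is not semialgebraic. However, it is decidable whether a polynomial in $m_1,m_2,m_3$ with integer coefficients is nonnegative on $\mathcal S$.*

**Proof** On the arc $m_1=0$, $m_3=m_2-m_2^2$, $0<m_2\le1$, the conditions of Theorem 3 reduce to $s(Nt^3+v^3)-f^2\le0$. The left side equals $Ntv(t-v)^2$, so this holds exactly when $v=0$, i.e. when $m_2=1/N$. A semialgebraic set cannot meet the arc in infinitely many isolated points.

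Given a polynomial, first test it at $(1,1,1)$. Then consider the real numbers $N\ge 1$ for which it is negative at some triple with
$$s=Nt+v\le1,\qquad f=Nt^2+v^2,\qquad 0\le g\le f-Nt^3-v^3,\qquad 0\le v<t.$$
By [15] these $N$ form a computable finite union of points and intervals with algebraic endpoints, so we can check whether they include an integer. By (1) and Theorem 3, this decides the question. ■

## 4 Polynomial inequalities in the first $k$ moments

Three moments single out one integer $N$. The following theorem will let us find one more integer for every two further moments. Its proof rests on the familiar fact that a contraction does not increase a Dirichlet form [3].

**Theorem 5** *Let $A\in\mathcal S$ be $n\times n$ and let $\mathbf w\in\mathbb R^n$. Put $\mathbf u=\mathbf e_1-L\mathbf w$ and $c=\|\mathbf u\|^2$. Then $c>0$, and there is an integer $N\ge0$ such that*
$$\Big(\frac1c-N\Big)^2\le\frac{36}{c^4}\,(\mathbf u^TL\mathbf u)(\mathbf w^TL\mathbf w).$$

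**Proof** Since $\mathbf e^T\mathbf u=1$ we have $c>0$. Put $\eta=\sqrt{(\mathbf u^TL\mathbf u)(\mathbf w^TL\mathbf w)}$. Let $\psi:\mathbb R\to\mathbb R$ satisfy $|\psi(t)-\psi(t')|\le|t-t'|$, and let $\mathbf v$ have coordinates $\psi(u_i)$. As $a_{ij}\ge0$,
$$\mathbf v^TL\mathbf v=\tfrac12\sum_{i,j}a_{ij}\big(\psi(u_i)-\psi(u_j)\big)^2\le\mathbf u^TL\mathbf u .$$
The Cauchy–Schwarz inequality for the positive semidefinite matrix $L$ then gives
$$\Big|\psi(u_1)-\sum_iu_i\psi(u_i)\Big|=|\mathbf v^TL\mathbf w|\le\eta. \tag{2}$$

Taking $\psi(t)=t$ we get $|u_1-c|\le\eta$. Now take $\psi(t)=\min(t,|t-c|)$, which equals $t$ for $t\le c/2$ and $|t-c|$ for $t>c/2$. Then $\psi(u_1)\le\eta$, so (2) gives
$$\sum_{u_i\le c/2}u_i^2+\sum_{u_i>c/2}u_i|u_i-c|\le2\eta .$$
Let $N$ be the number of indices with $u_i>c/2$. For these indices $u_i+c<3u_i$, and therefore
$$|c-Nc^2|\le\sum_{u_i\le c/2}u_i^2+\sum_{u_i>c/2}(u_i+c)|u_i-c|\le6\eta .$$
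Divide by $c^2$ and square. ■

Fix $r\ge1$. For a finite measure $\sigma$ on $[0,2]$, write $\boldsymbol\nu(\sigma)=\big(\int\lambda^jd\sigma\big)_{j=0}^{2r+1}$. For integers $1\le N_0<N_1<\dots<N_r$ and $0<\epsilon\le1/2$, let
$$\sigma_\epsilon=\sum_{i=1}^r\Big(\frac1{N_{i-1}}-\frac1{N_i}\Big)\delta_{\epsilon^i}+\frac1{N_r}\,\delta_0 , \tag{3}$$
a measure of total mass $1/N_0$. We will apply Theorem 5 once at each of the scales $\epsilon,\dots,\epsilon^r$. In this section only the case $h=1$, $\kappa=0$, $N_0=1$ of the next theorem is used. The general case is needed in Section 5.

**Theorem 6** *From $D\in\mathbb Z[x_1,\dots,x_r]$ one can compute a polynomial $P(\boldsymbol\nu,\kappa)\in\mathbb Z[\nu_0,\dots,\nu_{2r+1},\kappa]$, of degree bounded computably in terms of $r$ and $\deg D$, with the following properties.*

*(a) Let $\mu$ be the measure of $A\in\mathcal S$, let $h$ be a real polynomial with $h(0)=1$, and let $\kappa\ge(1-h(\lambda))^2/\lambda$ for $0<\lambda\le2$. If $P(\boldsymbol\nu(h^2\mu),\kappa)<0$, then $D$ has a zero in nonnegative integers.*

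*(b) Let $1\le N_0<\dots<N_r$ be integers with $D(N_1,\dots,N_r)=0$, and fix $\kappa\ge0$. Then $P(\boldsymbol\nu(\sigma_\epsilon),\kappa)<0$ for all sufficiently small $\epsilon>0$.*

**Proof** Let $\langle\cdot\rangle$ be the linear map on polynomials in $\lambda$ of degree at most $2r+1$ with $\langle\lambda^i\rangle=\nu_i$. For $1\le j\le r$ let $H_j=(\nu_{a+b+3})_{a,b=0}^{j-1}$, and define
$$g_j(\lambda)=(1,\lambda,\dots,\lambda^{j-1})\,H_j^{-1}(\nu_2,\dots,\nu_{j+1})^T,\qquad q_j=1-\lambda g_j,$$
$$x_j=\frac1{\langle q_j^2\rangle},\qquad z_j=72\,x_j^4\,\langle\lambda q_j^2\rangle\big(\kappa+\langle\lambda g_j^2\rangle\big).$$
When $H_j$ is positive definite, the normal equations show that $q_j$ minimizes $\langle\lambda q^2\rangle$ among polynomials $q$ of degree at most $j$ with $q(0)=1$. Thus the $q_j$ are the polynomials of the conjugate gradient method [9].

Expand $D(\mathbf x+\boldsymbol\xi)-D(\mathbf x)=\sum_{\alpha\ne0}D_\alpha(\mathbf x)\boldsymbol\xi^\alpha$, and let $\beta$ be the number of terms. With $\mathbf x=(x_1,\dots,x_r)$ put
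$$K=1+16\beta\sum_{\alpha\neq 0} D_\alpha(\mathbf x)^2,\qquad R=2D(\mathbf x)^2-1+K\sum_{j=1}^rz_j .$$
Then $R$ is a rational function of $\boldsymbol\nu$ and $\kappa$. Its denominator divides a power of the nonzero integer polynomial $\Delta=\prod_j(\det H_j)\cdot\big((\det H_j)^2\langle q_j^2\rangle\big)$. Choose $s$, depending only on $r$ and $\deg D$, so that $\Delta^{2s-1}R$ is an integer polynomial, and let $P=\Delta^{2s}R$. Then $P<0$ if and only if $\Delta\ne0$ and $R<0$.

(a) Here $\langle\phi\rangle=\int\phi h^2d\mu$. Let $g_0$ be the polynomial $(1-h)/\lambda$, and apply Theorem 5 with $\mathbf w=(g_0+hg_j)(L)\mathbf e_1$. Then $\mathbf u=(hq_j)(L)\mathbf e_1$, so
$$\|\mathbf u\|^2=\langle q_j^2\rangle,\qquad \mathbf u^TL\mathbf u=\langle\lambda q_j^2\rangle,\qquad \mathbf w^TL\mathbf w\le2\kappa+2\langle\lambda g_j^2\rangle .$$
We obtain integers $N_j\ge0$ with $(x_j-N_j)^2\le z_j$. Put $\boldsymbol\xi=(N_1,\dots,N_r)-\mathbf x$. From $R<0$ we get $2D(\mathbf x)^2<1$ and $\|\boldsymbol\xi\|^2<1/K\le1$. Hence $|\boldsymbol\xi^\alpha|\le\|\boldsymbol\xi\|$ for $\alpha\ne0$, and
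$$\big(D(\mathbf x+\boldsymbol\xi)-D(\mathbf x)\big)^2\le\beta\|\boldsymbol\xi\|^2\sum_{\alpha\neq 0} D_\alpha(\mathbf x)^2<\tfrac1{16}.$$
So the integer $D(N_1,\dots,N_r)$ has absolute value less than $1/\sqrt2+1/4<1$, and must be zero.

(b) Now $\langle\phi\rangle=\int\phi\,d\sigma_\epsilon$, and all implied constants are independent of $\epsilon$. Since $\sigma_\epsilon$ has atoms at $r$ positive points, each $H_j$ is positive definite. Also $\langle q_j^2\rangle\ge1/N_r$, so $\Delta\ne0$.

The polynomial $\prod_{i=1}^j(1-\lambda/\epsilon^i)$ vanishes at $\epsilon,\dots,\epsilon^j$ and takes values in $[0,1]$ on $[0,\epsilon^j]$. By the minimality of $q_j$,
$$\langle\lambda q_j^2\rangle\le\epsilon^{j+1}. \tag{4}$$
For $i\le j$ it follows that $q_j(\epsilon^i)^2=O(\epsilon^{j+1-i})$. Thus $q_j(\epsilon^i)\to0$ and $g_j(\epsilon^i)=O(\epsilon^{-i})$ as $\epsilon\to0$. By Lagrange interpolation,
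$$g_j(\lambda)=\sum_{i=1}^jg_j(\epsilon^i)\prod_{1\le l\le j,\ l\ne i}\frac{\lambda-\epsilon^l}{\epsilon^i-\epsilon^l}.$$
For $0\le\lambda\le\epsilon^j$ we have $|\lambda-\epsilon^l|\le\epsilon^l\le2|\epsilon^i-\epsilon^l|$, so $g_j=O(\epsilon^{-j})$ on this interval. Hence $q_j(\epsilon^i)=1+O(\epsilon^{i-j})\to1$ for $i>j$. Summing over the atoms in (3) gives
$$\langle q_j^2\rangle\to\frac1{N_j},\qquad\langle\lambda g_j^2\rangle=O(\epsilon^{-j}).$$
With (4), this shows that $x_j\to N_j$ and $z_j=O(\epsilon)$. Therefore $R\to-1$. ■

By the nine unknowns theorem of Matiyasevich, proved in [10], no algorithm decides whether an integer polynomial in nine variables has a zero in nonnegative integers. This gives our first undecidability result.

**Corollary 7** *No algorithm decides whether a given polynomial in $m_1,\dots,m_{19}$ with integer coefficients is nonnegative on $\mathcal S$. The same is true for $\mathcal S_+$.*

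**Proof** Let $r=9$, and let $D_0$ be an integer polynomial in $r$ variables. Let $D(x_1,\dots,x_r)$ be the product of $D_0(y_1,\dots,y_r)$ over all choices of $y_i\in\{0,1,x_1,\dots,x_r\}$. A zero of $D$ in nonnegative integers gives one of $D_0$. Conversely, given such a zero of $D_0$, list its distinct coordinates greater than 1 in increasing order, and append larger integers if necessary. This gives a zero of $D$ with $1<N_1<\dots<N_r$.

Now $P(\boldsymbol\nu(\mu),0)$ is an integer polynomial in $m_1,\dots,m_{2r+1}$. If $D_0$ has no zero in nonnegative integers, this polynomial is nonnegative on $\mathcal S$, by Theorem 6(a) with $h=1$. Otherwise take $N_0=1$. Then $\sigma_\epsilon$ is the measure of a matrix in $\mathcal S_+$ by Theorem 1, and for small $\epsilon$ the polynomial is negative there by Theorem 6(b). ■

The proof uses $2r+1$ moments for $r$ unknowns. Sun's recent preprint [14, Corollary 1.1] replaces nine unknowns by eight, and with that result 19 can be replaced by 17.

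## 5 Quadratic inequalities in the first $k$ moments

To lower the degree we use the freedom to move the eigenvalues in Theorem 1 without changing their weights. We write $P$ as a sum of one-variable polynomials evaluated at linear forms, and store the value of each form in the position of an extra eigenvalue. A linear function of the moments then evaluates $P$ approximately, and a quadratic function controls the error.

**Theorem 8** *From an integer polynomial $D_0$ in $s$ variables one can compute a polynomial $Q(m_1,\dots,m_k)$ of degree at most two with rational coefficients, where $k$ is bounded in terms of $s$ and $\deg D_0$, with the following property. If $D_0$ has no zero in $\mathbb Z^s$, then $Q\ge0$ on $\mathcal S$. If $D_0$ has a zero in $\mathbb Z^s$, then $Q<0$ for some matrix in $\mathcal S_+$.*

**Proof** Put $r=2s$ and $D=D_0(x_2-2x_1,\dots,x_r-2x_{r-1})$. Let $P$ be given by Theorem 6, and let $d\ge1$ be the bound on its degree.

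Let $\ell_1,\dots,\ell_p$ be all the linear forms in $2r+2$ variables with coefficients in $\{0,\dots,d\}$. For $1\le j\le d$ their $j$th powers span the forms of degree $j$. Indeed, suppose a linear functional $\Lambda$ on these forms annihilates the powers. Then the polynomial $\mathbf c\mapsto\Lambda\big((\mathbf c^T\boldsymbol\nu)^j\big)$ has degree at most $d$ and vanishes on $\{0,\dots,d\}^{2r+2}$. So it is the zero polynomial, and $\Lambda=0$. Put
$$N_0=p+1,\qquad b=r(2r+1)d+1,\qquad\boldsymbol\nu^0=(1/N_0,0,\dots,0),$$
and take as nodes $\alpha_0=0$ and $\alpha_i=1/(i+1)$ for $1\le i\le p$.

By Hermite interpolation there are rational polynomials $h_0,\dots,h_p$, of degree less than $2b(p+1)$, such that $h_i-1$ vanishes to order at least $2b$ at $\alpha_i$ and $h_i$ vanishes to order at least $2b$ at every other node. Choose an integer $\kappa$ which bounds the polynomial $(1-h_0)^2/\lambda$ on $[0,2]$. By the spanning property we can find rational polynomials $\phi_i$ in one variable, of degree at most $d$, such that identically in $\boldsymbol\nu$
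$$P(\boldsymbol\nu,\kappa)=\sum_{i=1}^p\phi_i\big(\ell_i(\boldsymbol\nu-\boldsymbol\nu^0)\big). \tag{5}$$

Let $A\in\mathcal S$ have measure $\mu$. Put $\boldsymbol\nu=\boldsymbol\nu(h_0^2\mu)$ and $y_i=\ell_i(\boldsymbol\nu-\boldsymbol\nu^0)$. For a function $\phi(t)$ and $1\le i\le p$ define
$$\pi_i(\phi)=i(i+1)\int\phi(\lambda-\alpha_i)\,h_i(\lambda)^2\,d\mu(\lambda).$$
This is integration against a nonnegative measure on $[-2,2]$, so $V_i=\pi_i(1)\pi_i(t^2)-\pi_i(t)^2\ge0$. Let
$$F=\sum_{i=1}^p\pi_i(\phi_i),\qquad G=\int\lambda^bh_0^2\,d\mu,\qquad W=\sum_{i=1}^p\Big[V_i+\big(\pi_i(t)-y_i\big)^2+\big(\pi_i(1)-1\big)^2\Big].$$
With $k=b(4p+5)$, both $F$ and $G$ are rational polynomials of degree at most one in $m_1,\dots,m_k$, and $W$ is one of degree at most two.

We next compare $F$ with $P$. Each $y_i$ is the integral of a known polynomial against a probability measure on $[0,2]$, so we can compute an integer $B\ge2$ with $|y_i|\le B$ for all $i$ and all $A\in\mathcal S$. We can also compute an integer $\Gamma$ bounding every $|\phi_i|$ and $|\phi_i'|$ on $[-B,B]$. By the Cauchy–Schwarz inequality,
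$$\pi_i(|t-y_i|)^2\le\pi_i(1)\,\pi_i\big((t-y_i)^2\big)=V_i+\big(\pi_i(t)-y_i\pi_i(1)\big)^2 .$$
Hence $\pi_i(|t-y_i|)\le\sqrt{V_i}+|\pi_i(t)-y_i|+B|\pi_i(1)-1|\le(B+2)\sqrt W$, and so
$$|\pi_i(\phi_i)-\phi_i(y_i)|\le\Gamma\,\pi_i(|t-y_i|)+\Gamma\,|\pi_i(1)-1|\le\Gamma(B+3)\sqrt W .$$
Summing over $i$ and using (5), we get $|F-P(\boldsymbol\nu,\kappa)|\le C\sqrt W$, where $C=p\,\Gamma(B+3)$. We define
$$Q=G^2+2GF+C^2W .$$

Case 1: Suppose $D_0$ has no integer zero. Then neither has $D$, so $P(\boldsymbol\nu,\kappa)\ge0$ for every $A\in\mathcal S$, by Theorem 6(a) with $h=h_0$. Since $G\ge0$,
$$Q\ge2G\big(F+C\sqrt W\big)\ge2G\,P(\boldsymbol\nu,\kappa)\ge0 .$$

Case 2: Suppose $D_0(a_1,\dots,a_s)=0$ with $a_i\in\mathbb Z$. For $i=1,\dots,s$ in turn, choose an integer $N_{2i-1}>\max(N_{2i-2},|a_i|)$ and put $N_{2i}=2N_{2i-1}+a_i$. Then $N_0<N_1<\dots<N_r$ and $D(N_1,\dots,N_r)=0$.

Let $\sigma_\epsilon$ be as in (3), and put $\boldsymbol\nu^\epsilon=\boldsymbol\nu(\sigma_\epsilon)$. Each coordinate of $\boldsymbol\nu^\epsilon$ is a polynomial in $\epsilon$ of degree at most $r(2r+1)$, so $P(\boldsymbol\nu^\epsilon,\kappa)$ is a polynomial in $\epsilon$ of degree at most $b-1$. It is negative for small $\epsilon>0$ by Theorem 6(b). Hence there is $\gamma>0$ such that, for all small $\epsilon>0$,
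$$P(\boldsymbol\nu^\epsilon,\kappa)\le-\gamma\,\epsilon^{b-1}. \tag{6}$$

The numbers $t_i=\ell_i(\boldsymbol\nu^\epsilon-\boldsymbol\nu^0)$ are $O(\epsilon)$, so for small $\epsilon$
$$1>\alpha_1+t_1>\dots>\alpha_p+t_p>\epsilon>\dots>\epsilon^r .$$
Apply Theorem 1 to these $p+r$ numbers and the integers $1<2<\dots<p+1=N_0<N_1<\dots<N_r$. We obtain $A\in\mathcal S_+$ with measure
$$\mu=\sum_{i=1}^p\frac1{i(i+1)}\,\delta_{\alpha_i+t_i}+\sigma_\epsilon .$$
Every atom of $\mu$ lies within $O(\epsilon)$ of a node. Thus $h_i=1+O(\epsilon^{2b})$ at the atoms near $\alpha_i$, and $h_i=O(\epsilon^{2b})$ at the others. It follows that
$$\boldsymbol\nu=\boldsymbol\nu^\epsilon+O(\epsilon^{2b}),\qquad y_i=t_i+O(\epsilon^{2b}),\qquad\pi_i(\phi)=\phi(t_i)+O(\epsilon^{2b})$$
for each fixed polynomial $\phi$. Using (5), and writing $\omega=1/N_0-1/N_1>0$, we find
$$W=O(\epsilon^{2b}),\qquad F=P(\boldsymbol\nu^\epsilon,\kappa)+O(\epsilon^{2b}),\qquad G=\omega\epsilon^b+O(\epsilon^{2b}).$$
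By (6), $Q\le-2\gamma\omega\,\epsilon^{2b-1}+O(\epsilon^{2b})$, which is negative for small $\epsilon>0$. ■

Since the bound on $k$ does not depend on the coefficients of $D_0$, a single $k$ serves for a whole undecidable family of equations.

**Corollary 9** *There is an integer $k$ such that no algorithm decides whether a given inequality*
$$\sum_{i,j=0}^kc_{ij}\,(\mathbf e_1^TA^i\mathbf e_1)(\mathbf e_1^TA^j\mathbf e_1)\ge0,\qquad c_{ij}\in\mathbb Z,$$
*holds for all $A\in\mathcal S$. For the inequalities which fail, the order of the smallest counterexample is not bounded by any computable function of the $c_{ij}$. Both statements are also true for $\mathcal S_+$.*

**Proof** By the theorem of Davis, Putnam, Robinson and Matiyasevich [11], together with the four squares theorem, there is an integer polynomial $U(a,y_1,\dots,y_s)$ for which the set of positive integers $a$ such that $U(a,\cdot)$ has a zero in $\mathbb Z^s$ is not computable. The polynomials $U(a,\cdot)$ have bounded degree. Apply Theorem 8 to them, clear denominators, and homogenize using $m_0=1$. This proves the first statement for both $\mathcal S$ and $\mathcal S_+$.

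For matrices of any one order the inequality can be decided by [15]. A computable bound on the order of a counterexample would therefore decide it for all orders, contradicting the first statement. ■

By Corollary 2, degree two is the least possible for $\mathcal S_+$, and nonnegativity of the entries cannot be dropped. Symmetry is used both to obtain (2) and to express the quantities in Theorem 5 through moments. We do not know whether Corollaries 7 and 9 hold for the class of all doubly stochastic matrices.
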